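\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sh}{\mathcal{S}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
{\bf \large Gaussian Perturbations of $M$-Matrices:\\
A Threshold for the Karamardian Property and the $Q$-Property}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Karamardian's condition is sufficient for a matrix to be a $Q$-matrix, and for $Z$-matrices it is also necessary. We study the two properties under noise that destroys the $Z$ sign pattern. Let $M$ be an invertible $M$-matrix of order $n$ and let $G$ have independent standard normal entries. Let $\mu$ be the expected length of the solution of LCP$(M,g)$ for a standard normal vector $g$, and put $\sigma_c=1/\mu$. For every such $M$, we prove that $M+\sigma G$ is a Karamardian matrix with high probability, once $1/\sigma$ exceeds $\mu$ by a fixed multiple of $\|M^{-1}\|\sqrt{\log n}$. If the condition number of $M$, measured by row and column sums, is bounded, this covers $\sigma=(1-\epsilon)\sigma_c$, and the level $\sigma_c$ is sharp: at $\sigma=(1+\epsilon)\sigma_c$ the matrix is, with high probability, not even a $Q$-matrix. The last statement is proved for each fixed $\epsilon>0$ that is small enough or large enough, and for every fixed $\epsilon>0$ if the off-diagonal entries of $M$ are individually small enough. In these ranges Karamardian's theorem has an asymptotic converse. For all invertible $M$-matrices and all $\sigma$, we also give an exact formula for the expected degree of $M+\sigma G$.
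\end{abstract}

{\bf AMS Subject Classification (2020):} 90C33, 15B48, 60B20

{\bf Keywords:} Linear complementarity problem; $Q$-matrix; Karamardian matrix; $M$-matrix; random matrix; phase transition.

\section{Introduction and Motivation}
Inequalities between real vectors or matrices are understood entrywise, and so are the positive part $z_+$ and the modulus $|z|$ of a vector. The all ones vector is $\one$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the spectral norm. We write $\nn{X}$ for the largest absolute row or column sum of $X$, so that $\|X\|\le\nn{X}$. The principal submatrix of $X$ on an index set $\alpha$ is $X_{\alpha\alpha}$.

For $A\in\R^{n\times n}$ and $q\in\R^n$, the {\it linear complementarity problem} LCP$(A,q)$ asks for a vector $x$ with
\begin{center}
$x\ge0$, \quad $Ax+q\ge0$ \quad and \quad $x^T(Ax+q)=0$.
\end{center}
One calls $A$ a {\it $Q$-matrix} if a solution exists for every $q$. There is exactly one solution for every $q$ precisely when $A$ is a {\it $P$-matrix}, that is, when its principal minors are positive \cite{cps}. The standard test for the $Q$-property is the following.

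\begin{thm}(\cite{kar})\label{karthm}
If zero is the only solution of LCP$(A,0)$ and of LCP$(A,d)$ for some $d>0$, then $A$ is a $Q$-matrix.
\end{thm}

Sivakumar, Sushmitha and Wendler \cite{ssw} made this hypothesis the basis of a matrix class. In their terminology, an invertible matrix satisfying it is a {\it Karamardian matrix}. We refer to $d$ as a {\it test vector}. Their definition for singular matrices is recalled in Subsection \ref{singular}. A recurring question in \cite{ssw} is how closely Karamardian matrices follow $Q$-matrices. The classes differ already in order two. On the other hand, the hypothesis of Theorem \ref{karthm} is necessary for the $Q$-property among matrices with nonnegative principal minors \cite{ac}; see \cite{pgs} for recent results on banded matrices.

The case of interest here is that of {\it $Z$-matrices}, whose off-diagonal entries are nonpositive. A $Z$-matrix with a nonnegative inverse is called an {\it invertible $M$-matrix}.

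\begin{thm}(\cite{berpl,ssw})\label{zq}
For an invertible $Z$-matrix $M$, the following are equivalent:\\
$(a)$ $M$ is a $Q$-matrix.\\
$(b)$ $M$ is Karamardian.\\
$(c)$ $M$ is a $P$-matrix.\\
$(d)$ $M$ is an invertible $M$-matrix.
\end{thm}

This theorem rests on a sign pattern, which is easily destroyed by errors in the entries. We ask what remains of it for
$$A=M+\sigma G,$$
where $M$ is an invertible $M$-matrix, $\sigma>0$, and $G$ has independent $N(0,1)$ entries. How much noise does the Karamardian property withstand? Does the $Q$-property last longer?

The earlier work closest to these questions comes from ecology, where the solutions of LCP$(A,-\one)$ are the uninvadable equilibria of a Lotka--Volterra system. When $M$ is the identity plus a multiple of $\one\one^T$, a phase diagram was derived by nonrigorous methods in \cite{bunin}. The number of equilibria was studied with the Kac--Rice formula and replicas in \cite{ros}. For $M=I$, the predicted transition is at $\sigma\sqrt n=\sqrt2$. The rigorous treatments in \cite{cen,ghn} apply in the range $\sigma\sqrt n<1/\sqrt2$, in which $A$ is positive definite with high probability.

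Here we allow an $M$-matrix with no symmetry and no such special form. The answer is governed by one number. Let $\mu$ be the expected norm of the solution of LCP$(M,g)$, where $g$ is a standard normal vector, and let $\sigma_c=1/\mu$. We prove the following.
\begin{enumerate}
\item For {\it every} invertible $M$-matrix and every $\sigma<\sigma_c$, the matrix $A$ is Karamardian, except with probability at most
$$Cn^{3/2}\exp\Big(-\frac{(\sigma^{-1}-\mu)^2}{6\|M^{-1}\|^2}\Big),$$
where $C$ is an absolute constant (Theorem \ref{below}).
\item Let $\nn{M}\,\nn{M^{-1}}\le\kappa$ and $\sigma=(1+\epsilon)\sigma_c$, with $\kappa$ and $\epsilon>0$ fixed. There is an $\epsilon_0=\epsilon_0(\kappa)>0$ such that $A$ is a $Q$-matrix with probability $O(n^{-1/4})$ if $\epsilon\le\epsilon_0$ or $\epsilon\ge1/\epsilon_0$. No restriction on $\epsilon$ is needed if $|m_{ij}|\le\epsilon_0/\|M^{-1}\|$ for all $i\ne j$ (Theorem \ref{above}).
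\end{enumerate}
So, for well conditioned $M$-matrices, properties $(a)$ and $(b)$ of Theorem \ref{zq} are lost at asymptotically the same noise level. This level is found by solving only the unperturbed problem.

We count solutions by the Kac--Rice formula, as is done for other random systems in \cite{fk,ros}. The difficulty is that the formula involves a determinant depending on an arbitrary principal submatrix of $M$. We bound this determinant by the Jacobian of an injective change of variables, in two different ways. The first uses the convexity of the solution map of an $M$-matrix. The second compares $M$ with another $M$-matrix.

The article is arranged as follows. Section \ref{solmap} treats the solution map. In Subsection \ref{counting} we estimate the expected number of solutions. The two main theorems are proved in Subsections \ref{secbelow} and \ref{secabove}. Subsection \ref{singular} contains examples and the extension to singular range monotone $Z$-matrices.

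\section{The Solution Map of an $M$-Matrix}\label{solmap}
Let $M$ be an invertible $M$-matrix. For $\alpha\subseteq\{1,\dots,n\}$, let $T_\alpha$ be the $n\times n$ matrix with $(M_{\alpha\alpha})^{-1}$ in the block $\alpha\times\alpha$ and zeros elsewhere. We use two standard facts \cite{berpl}. First, $0\le T_\alpha\le M^{-1}$. Second, any $Z$-matrix $M'\ge M$ is an invertible $M$-matrix with $M'^{-1}\le M^{-1}$.

Throughout, $g$ is a standard normal vector in $\R^n$, $\varphi$ is its density, and $\xi$ is a standard normal variable.

\begin{defn}
For $z\in\R^n$, let $u(z)$ be the solution of LCP$(M,-z)$. Put $w(z)=Mu(z)-z$ and $f(z)=\|u(z)\|$. The {\it critical level} of $M$ is $\sigma_c=1/\mu$, where $\mu=\E f(g)$.
\end{defn}

Call $z$ {\it regular} if $u(z)+w(z)>0$. The regular points for which $u(z)$ has a given support $\alpha$ form an open cone, on which $u(z)=T_\alpha z$. These $2^n$ cones are disjoint and cover $\R^n$ up to a null set. At a regular point we write
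$$T=T(z)=T_\alpha \quad\text{and}\quad H=H(z)=T^TT.$$

\begin{lem}\label{basic}
$(a)$ $u(z)=\max_\alpha T_\alpha z$, entrywise. Hence $f$ and the coordinates of $u$ are convex, nondecreasing and positively homogeneous.\\
$(b)$ The map $u$ is $\|M^{-1}\|$-Lipschitz, and $(z_i)_+/m_{ii}\le u_i(z)\le(M^{-1}z_+)_i$.\\
$(c)$ If $M'\ge M$ is a $Z$-matrix with solution map $u'$, then $u'\le u$.
\end{lem}
\begin{proof}
If $x\ge0$ and $Mx\ge z$, then $z_\alpha\le M_{\alpha\alpha}x_\alpha$, and so $T_\alpha z\le x$. For $x=u(z)$, equality holds when $\alpha$ is the support of $x$. This proves $(a)$. Item $(b)$ follows from $0\le T_\alpha\le M^{-1}$ and the choices $\alpha=\{i\}$ and $\alpha=\emptyset$. Since $M'u(z)\ge z$, the first observation applied to $M'$ gives $(c)$.
\end{proof}

\begin{lem}\label{transport}
Let $W\ge0$ be a square matrix, let $s\ge0$, and put $H_W=T^TW^TWT$. The map $\Psi(z)=z+sH_W(z)z$ is injective on the regular points, and its Jacobian determinant is $\det(I+sH_W)$.
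\end{lem}
\begin{proof}
The coordinates of $Wu$ are nonnegative and convex, so $\frac12\|Wu\|^2$ is convex. Its gradient at a regular point is $H_Wz$. Thus $(\Psi(z)-\Psi(z'))^T(z-z')\ge\|z-z'\|^2$. The matrix $H_W$ is locally constant, which gives the Jacobian.
\end{proof}

We shall need three known inequalities. The first is Gaussian concentration, and the second is due to Maurey and Pisier; see \cite{pisier} for both. The third is the dual form \cite{bg} of Talagrand's transportation inequality \cite{tal}.

\begin{thm}\label{gauss}
$(a)$ If $F$ is $1$-Lipschitz, then $\PP(F(g)\ge\E F(g)+s)\le e^{-s^2/2}$ for $s\ge0$.\\
$(b)$ If $F$ is locally Lipschitz and $F(g)$ is integrable, then
$$\E e^{F(g)-\E F(g)}\le\E e^{\pi^2\|\nabla F(g)\|^2/8}.$$
$(c)$ Let $\Phi:\R^n\to[-\infty,\infty)$ be measurable and let $\Lambda(g)$ be integrable. If $\Phi(x')\le\Lambda(x)+\frac12\|x'-x\|^2$ for all $x,x'$, then $\E e^{\Phi(g)}\le e^{\E\Lambda(g)}$.
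\end{thm}

\section{Gaussian Perturbations of $M$-Matrices}
All the theorems below are unchanged when $M$ and $\sigma$ are multiplied by the same positive number. In the lemmas and in all proofs we therefore assume that
$$\|M^{-1}\|=1,\qquad\text{and we put}\quad r=1/\sigma .$$
Then $m_{ii}\ge1$, the function $f$ is $1$-Lipschitz, $\mu\le\sqrt n$, and the eigenvalues of $H$ lie in $[0,1]$.

Almost surely, every principal minor of $A=M+\sigma G$ is nonzero. Consequently $A$ is invertible, LCP$(A,0)$ has only the zero solution, and LCP$(A,q)$ has at most one solution with any given support.

\subsection{The Number of Solutions: Preliminary Estimates}\label{counting}
Let $p$ be a unit vector with $p>0$ or $p<0$, and let $N(p)$ be the number of nonzero solutions of LCP$(A,-p)$. The {\it index} of a solution with support $\alpha$ is the sign of $\det A_{\alpha\alpha}$. For $y\ge0$ and regular $z$, define
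$$\omega_y(z)=e^{-yf(z)^2/2}\sqrt{\det(I+yH(z))}.$$
Let $\nu$ be the cone measure on the surface $\{f=r\}$. It is characterized by
\begin{equation}\label{polar}
\int_{f>0}F(z)\,dz=\int\!\!\int_0^\infty F(\rho z)\rho^{n-1}\,d\rho\,d\nu(z),
\end{equation}
and it equals $r/\|\nabla f\|$ times the surface measure. In this subsection and the next, $C$ denotes an absolute constant.

\begin{lem}\label{kacrice}
There are random variables $\Delta(z,t)$ such that
\begin{equation}\label{kr}
\E N(p)=\int_0^\infty\frac{dt}{t}\int\varphi(z-tp)\,\E|\Delta(z,t)|\,d\nu(z).
\end{equation}
With $\E\Delta$ in place of $\E|\Delta|$, the right hand side is the expected sum of the indices of the nonzero solutions. Moreover,
$$\E\Delta=\sigma t\,p^T\nabla f(z)\quad\text{and}\quad \E\Delta^2\le t^2\int_0^\infty(1+\sqrt y)^2\omega_y(z)^2\,dy.$$
\end{lem}
\begin{proof}
Fix a support $\alpha$ of size $k\ge1$, with complement $\bar\alpha$. A solution with this support is a vector $x>0$ in $\R^\alpha$ with $A_{\alpha\alpha}x=p_\alpha$ and $A_{\bar\alpha\alpha}x\ge p_{\bar\alpha}$. The two blocks of $A$ are independent. Let $\pi_x$ be the density of the nondegenerate normal vector $A_{\alpha\alpha}x$. By the Kac--Rice formula \cite[Chapter 6]{aw}, the expected number of such solutions is
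$$\int_{x>0}\E\big[\,|\det A_{\alpha\alpha}|\ \big|\ A_{\alpha\alpha}x=p_\alpha\big]\ \pi_x(p_\alpha)\ \PP(A_{\bar\alpha\alpha}x\ge p_{\bar\alpha})\,dx.$$
Removing the modulus gives the expected sum of their indices.

Substitute $x=u/t$ with $\|u\|=r$. Then $dx=t^{-k-1}r\,dt\,dS(u)$, where $dS$ is the surface measure of the sphere. Extend $u$ by zeros. Since $\sigma Gu$ is a standard normal vector, the product of the last two factors in the integrand is
$$t^k\int\varphi(Mu-w-tp)\,dw,$$
where $w\ge0$ is supported on $\bar\alpha$. In the coordinates $z=Mu-w$ one has $d\nu=r\det M_{\alpha\alpha}\,dS(u)\,dw$. Summing over $\alpha$ gives (\ref{kr}), where $\Delta$ is $\det(M_{\alpha\alpha}^{-1}A_{\alpha\alpha})$ conditioned on $A_{\alpha\alpha}u=tp_\alpha$.

To find the moments, work in an orthonormal basis of $\R^\alpha$ whose first vector is $u/r$. In this basis let $a^T$ be the first row of $T$, let $T_0$ consist of its other rows, and write $v=\sigma tTp=(v_1,v')$. Note that $v_1=\sigma t\,p^T\nabla f(z)$, which is nonzero because of the signs of $p$, $T$ and $u$. Also $\|v\|\le\sigma t$ and $\|a\|\le1$. The conditioning affects only the first column. Hence, for a standard normal $k\times(k-1)$ matrix $G'$,
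$$\Delta=\det\begin{pmatrix}v_1&\sigma a^TG'\\ v'&I+\sigma T_0G'\end{pmatrix}=v_1\det(I+\sigma XG'),\qquad X=T_0-\frac{v'a^T}{v_1}.$$
Expand the last determinant in the principal minors of $\sigma XG'$. The minor on a set $J$ is linear in each column of $G'$ indexed by $J$ and does not involve the others. So distinct minors are orthogonal, and $\E\Delta=v_1$. The mean square of the minor on $J$ is $\sigma^{2|J|}\,|J|!\,\det(XX^T)_{JJ}$. Using $j!=\int_0^\infty s^je^{-s}ds$ and $s=r^2y$, we get
$$\E\Delta^2=v_1^2\,r^2\int_0^\infty e^{-yr^2}\det(I+yX^TX)\,dy.$$
(For $X=I$, this computation is a known one; see \cite{aps}.) Finally,
$$\begin{pmatrix}I\\ \sqrt y\,X\end{pmatrix}=\begin{pmatrix}I&0\\-\sqrt y\,v'a^T/v_1&I\end{pmatrix}\begin{pmatrix}I\\ \sqrt y\,T_0\end{pmatrix}.$$
The square factor differs from the identity by a matrix of rank at most one. It therefore has at most one singular value above $1$, and its norm is at most $1+\sqrt y\,\|v'\|/|v_1|$. Comparing $k$-dimensional volumes and using $H=T_0^TT_0+aa^T$, we obtain
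$$v_1^2\det(I+yX^TX)\le\|v\|^2(1+\sqrt y)^2\det(I+yH).$$
This gives the bound on $\E\Delta^2$.
\end{proof}

Next, we replace the surface by a shell. Let $\sh$ be the set of regular $z$ with $f(z)>0$ and $|f(z)-r|\le1$. Let $\mathcal Y=\{j/\sqrt n: j=0,1,2,\dots\}$, and put
$$\mathcal I(y,h)=\int_{\sh}e^{\|z-h\|^2/(8n)}\,\omega_y(z)\,\varphi(z-h)\,dz.$$

\begin{lem}\label{shell}
$\displaystyle \E N(p)\le Cn^{-1/4}(\sqrt n+r)\sum_{y\in\mathcal Y}(1+y)\int_0^\infty\mathcal I(y,tp)\,dt.$
\end{lem}
\begin{proof}
The second derivative of $y\mapsto\log\omega_y$ is at least $-n/2$. So, between consecutive points of $\mathcal Y$, $\omega_y$ is at most $e^{1/16}$ times the larger of its two end values. By Lemma \ref{kacrice},
\begin{equation}\label{grid}
\E|\Delta|\le Ct\,n^{-1/4}\sum_{y\in\mathcal Y}\sqrt{1+y}\ \omega_y(z).
\end{equation}
Fix $y$, $t$ and $z$ with $f(z)=r$. Put
$$F(z,t)=\omega_y(z)\varphi(z-tp),\qquad \Xi=\big(4n+\|z-tp\|^2+(1+y)r^2\big)^{1/2}.$$
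On the interval $|\rho-1|\le1/\Xi\le\frac12$, the second derivative of $\log(\rho^nF(\rho z,\rho t))$ is at least $-\Xi^2$. Taylor's formula and Jensen's inequality give
$$F(z,t)\le\Xi\int_{1-1/\Xi}^{1+1/\Xi}\rho^nF(\rho z,\rho t)\,d\rho.$$
For these $\rho$ one has $\rho z\in\sh$ and
$$\Xi\le C(\sqrt n+r)\sqrt{1+y}\ e^{\|\rho z-\rho tp\|^2/(8n)}.$$
By (\ref{polar}), the map $(\rho,z,t)\mapsto(\rho z,\rho t)$ carries $\rho^n\,d\rho\,d\nu\,dt$ to Lebesgue measure on $\{f>0\}\times(0,\infty)$. The claim now follows from (\ref{kr}) and (\ref{grid}).
\end{proof}

We come to the first change of variables. For $s\ge0$, let $\mathcal I^*(s,h)$ be defined like $\mathcal I(y,h)$, with $e^{-sf^2}\det(I+sH)$ in place of $\omega_y$. Since $\sqrt{1+x}\le1+x/2$,
\begin{equation}\label{star}
\mathcal I(y,h)\le\mathcal I^*(y/2,h).
\end{equation}

\begin{lem}\label{master}
For all $s\ge0$ and $h\in\R^n$,
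$$\mathcal I^*(s,h)\le\exp\Big(\tfrac14+s\big[r(\mu-r)+\mu+2r\big]-\tfrac14\E\dist(g+h,\sh)^2\Big).$$
\end{lem}
\begin{proof}
The map $\Psi(z)=z+sHz$ is injective by Lemma \ref{transport}. So we may define
$$\Phi(\Psi(z))=\tfrac12s^2\|Hz\|^2+h^Tz-\tfrac12\|h\|^2+\tfrac1{8n}\|z-h\|^2\qquad(z\in\sh),$$
and $\Phi=-\infty$ outside $\Psi(\sh)$. Because $z^THz=f(z)^2$, the substitution $x'=\Psi(z)$ shows that $\mathcal I^*(s,h)=\E e^{\Phi(g)}$. For $z\in\sh$ and any $x$,
$$\Phi(\Psi(z))-\tfrac12\|\Psi(z)-x\|^2=h^Tx-\tfrac12\|z-x-h\|^2+s\,(x-z)^THz+\tfrac1{8n}\|z-h\|^2.$$
By Lemma \ref{basic}$(a)$, $x^THz=u(z)^TTx\le u(z)^Tu(x)\le f(z)f(x)$. As $|f(z)-r|\le1$, it follows that
$$(x-z)^THz\le f(z)\big(f(x)-f(z)\big)\le r(f(x)-r)+f(x)+2r.$$
Also $\|z-h\|^2\le2\|z-x-h\|^2+2\|x\|^2$. Thus Theorem \ref{gauss}$(c)$ applies with
$$\Lambda(x)=h^Tx+\tfrac1{4n}\|x\|^2+s\big[r(f(x)-r)+f(x)+2r\big]-\tfrac14\dist(x+h,\sh)^2,$$
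and it gives the assertion.
\end{proof}

\subsection{The Karamardian Property Below the Critical Level}\label{secbelow}
Our first main result needs no hypothesis on the invertible $M$-matrix, and the test vector may be prescribed.

\begin{thm}\label{below}
Let $M$ be an invertible $M$-matrix of order $n$, let $0<\sigma<\sigma_c$, and put $\lambda=(\sigma^{-1}-\mu)/\|M^{-1}\|$. Fix a vector $d>0$. With probability at least
$$1-Cn\,\frac{\|d\|}{\min_id_i}\,e^{-\lambda^2/6},$$
where $C$ is an absolute constant, $M+\sigma G$ is Karamardian with test vector $d$, and hence is a $Q$-matrix.
\end{thm}
\begin{proof}
Let $\|d\|=1$ and $\gamma=\min_id_i$. It suffices to bound $\E N(-d)$. By enlarging $C$, we may assume that $\lambda=r-\mu\ge6$. Then
$$r(\mu-r)+\mu+2r\le r(3-\lambda)\le-2.$$
Let $z\in\sh$ and $a=\nabla f(z)=T^Tu(z)/f(z)$. Then $a\ge0$ and $0<\|a\|\le1$. Moreover $a^Tz=f(z)\ge r-1$, $a^Tg\le f(g)$ and $a^Td\ge\gamma\|a\|$. By Theorem \ref{gauss}$(a)$, the event $f(g)\le\mu+2$ has probability at least $3/4$. On this event,
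$$\|z-g+td\|\ge\frac{a^T(z-g+td)}{\|a\|}\ge\lambda-3+\gamma t\qquad\text{for all }z\in\sh.$$
So (\ref{star}) and Lemma \ref{master} yield
$$\mathcal I(y,-td)\le C\exp\Big(-y-\tfrac3{16}(\lambda-3)^2-\tfrac3{16}\gamma^2t^2\Big).$$
Insert this in Lemma \ref{shell}. Since $r\le\sqrt n+\lambda$ and $\sum_{y\in\mathcal Y}(1+y)e^{-y}\le C\sqrt n$, we obtain
$$\E N(-d)\le Cn^{3/4}\lambda\,\gamma^{-1}e^{-3(\lambda-3)^2/16}\le Cn\gamma^{-1}e^{-\lambda^2/6}.\qedhere$$
\end{proof}

Recall that the {\it degree} of $A$ is the sum of the indices of the solutions of LCP$(A,q)$, for any $q$ all of whose solutions are nondegenerate. Invertible Karamardian matrices have degree one, and matrices of nonzero degree are $Q$-matrices \cite[Chapter 6]{cps}. The following identity already points to a change at $\sigma_c$.

\begin{pro}\label{degree}
For every invertible $M$-matrix $M$ and every $\sigma>0$,
$$\E\deg(M+\sigma G)=\PP\big(\sigma f(g)\le1\big).$$
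For $\sigma>\sigma_c$, this is at most $\exp\big(-(\mu-\sigma^{-1})^2/(2\|M^{-1}\|^2)\big)$.
\end{pro}
\begin{proof}
Take a unit vector $p>0$. Almost surely, the solutions of LCP$(A,-p)$ are nondegenerate, and none of them is zero. By Lemma \ref{kacrice} and the divergence theorem on the convex set $\{f\le r\}$,
$$\E\deg A=\int_0^\infty\!\!\int_{f=r}\varphi(z-tp)\frac{p^T\nabla f}{\|\nabla f\|}\,dS\,dt=-\int_0^\infty\frac{d}{dt}\PP\big(f(g+tp)\le r\big)\,dt.$$
By Lemma \ref{basic}$(b)$, $f(g+tp)\to\infty$ as $t\to\infty$. This proves the identity. The bound is Theorem \ref{gauss}$(a)$.
\end{proof}

\subsection{Failure of the $Q$-Property Above the Critical Level}\label{secabove}
A small expected degree does not rule out the $Q$-property. We shall show directly that LCP$(A,-\one)$ has no solution. Lemma \ref{master} is not enough for this, since its bound grows with $s$ when $r<\mu$. We need a second change of variables.

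Assume that $\nn{M}\,\nn{M^{-1}}\le\kappa$. Write $M=D-B$, where $D$ is the diagonal part of $M$, so that $B\ge0$. With our normalization, $1\le m_{ii}\le\kappa$, $\nn{B}\le\kappa$ and $\nn{M^{-1}}\le\kappa$. Put
$$\beta=\|M^{-1}\|\max_{i\ne j}|m_{ij}|\le\kappa,\qquad b=\|M^{-1}\|\sum_{i\ne j}|m_{ij}|\le\kappa n.$$
For $y\ge0$, let $\Theta$ be the diagonal matrix with entries $\theta_i=m_{ii}/\sqrt{m_{ii}^2+y}$, and define
$$M_y=\Theta^{-1}D-\Theta B,\qquad W=(I-\Theta^2)^{1/2}B,\qquad\vartheta=\frac{y}{1+y},\qquad\delta=\frac1{\sqrt{1+y}}.$$
Multiplying out, one finds
\begin{equation}\label{gram}
M^TM+yI=M_y^TM_y+W^TW.
\end{equation}
The same identity holds with the three matrices replaced by their principal submatrices on any set $\alpha$. The $Z$-matrix $M_y$ satisfies $M_y\ge M$, so it is an invertible $M$-matrix. Further, $M_y^{-1}=(D-\Theta^2B)^{-1}\Theta\le M^{-1}\Theta$. We record that
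\begin{equation}\label{sizes}
\frac{\vartheta}{2\kappa^2}\le1-\theta_i\le1-\theta_i^2\le\vartheta,\qquad\|M_y^{-1}\|\le\min\{1,\kappa\delta\},\qquad\|M_y-M\|\le2\kappa y.
\end{equation}
Let $u_y$ be the solution map of $M_y$, and let $\mu_y(\tau)=\E\|u_y(g+\tau\one)\|$ for $\tau\ge0$. By Lemma \ref{basic}, and since $\E(\xi+\tau)_+\ge(1+\tau)/4$,
\begin{equation}\label{ubounds}
\frac{\delta}{\kappa}z_+\le u_y(z)\le M^{-1}z_+,\qquad\mu_y(\tau)\ge\frac{\delta\sqrt n\,(1+\tau)}{4\kappa}.
\end{equation}

\begin{lem}\label{compare}
There are positive constants $c_0\le\frac12$, $c$ and $C$, depending only on $\kappa$, with the following property. If $n\ge5$, $r\le\sqrt n$, $\tau\ge0$ and $\min\{\vartheta,\delta\beta\}\le c_0$, then
$$\mathcal I(y,\tau\one)\le C\exp\Big(4\kappa^2y^2-c\,\vartheta(\delta b+n\tau)-\tfrac1{20}\big(\mu_y(\tau)-r\big)^2\Big).$$
\end{lem}
\begin{proof}
In this proof, $c$ and $C$ depend only on $\kappa$, and $c_0$ is chosen last. Put $h=\tau\one$.

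Map the point $Mu-w$ to the point $z=M_yu-w$, for every pair $u,w\ge0$ with $u^Tw=0$. Since $M$ and $M_y$ are $P$-matrices, this is a bijection of $\R^n$, and $u=u_y(z)$. On the cone with support $\alpha$, its Jacobian determinant is $\det(M_y)_{\alpha\alpha}/\det M_{\alpha\alpha}$. Let $T_y$ be the derivative of $u_y$ at $z$, and let $H'=T_y^TW^TWT_y$. By (\ref{gram}) for the set $\alpha$,
\begin{align*}
(\det M_{\alpha\alpha})^2\det(I+yH)&=\det\big((M_y)_{\alpha\alpha}^T(M_y)_{\alpha\alpha}+W_{\alpha\alpha}^TW_{\alpha\alpha}\big)\\
&\le(\det(M_y)_{\alpha\alpha})^2\,e^{\tr H'}.
\end{align*}
By (\ref{gram}) itself,
$$\|Mu-w-h\|^2+y\|u\|^2=\|z-h\|^2+\|Wu\|^2+2(w+h)^T(M_y-M)u.$$
Here $M_y-M=(I-\Theta)(\Theta^{-1}D+B)$ and $\Theta^{-1}Du\ge z_+$. With $a=\vartheta/(2\kappa^2)\le\frac12$, we thus have
$$(w+h)^T(M_y-M)u\ge a\,w^TBu+a\tau\,\one^Tz_+.$$
On the shell, $\|u\|\le2\sqrt n$, and so $\frac1{8n}\|Mu-w-h\|^2\le\frac1{4n}\|z-h\|^2+4\kappa^2y^2$. Writing $z=g+h$, we conclude that
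$$\mathcal I(y,h)\le e^{4\kappa^2y^2}\,\E[F_1F_2F_3F_4F_5],$$
where $F_1$ is the indicator of the event $\big|\|u\|-r\big|\le1$ and
$$F_2=e^{\|g\|^2/(4n)},\quad F_3=e^{(\tr H'-\|Wu\|^2)/2},\quad F_4=e^{-a\,w^TBu},\quad F_5=e^{-a\tau\one^Tz_+}.$$
We estimate the five fifth moments and then use H\"older's inequality.

One auxiliary bound is needed. Let $V\ge0$ satisfy $\nn{V}\le2\kappa^2$ and $\one^TV\one\le2\kappa b$. Then
\begin{equation}\label{aux}
\E\exp\big(s\,\big\|V|z|\big\|^2\big)\le\exp\big(Cs(1+\tau^2)b\big)\qquad\text{for }0\le s\le c.
\end{equation}
Indeed, if $v_j$ are the column sums of $V$, then $\|V|z|\|^2\le\nn{V}\sum_jv_jz_j^2$ by the Cauchy--Schwarz inequality. The $z_j$ are independent, and $\E e^{xz_j^2}\le e^{2x(1+\tau^2)}$ for $0\le x\le\frac14$.

\smallskip
{\it The factors $F_1$ and $F_2$.} Theorem \ref{gauss}$(a)$ gives $\E F_1^5\le Ce^{-(\mu_y(\tau)-r)^2/4}$. Also $\E F_2^5=(1-\frac5{2n})^{-n/2}\le C$.

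\smallskip
{\it The factor $F_3$.} We claim that, if $c_0$ is small enough,
\begin{equation}\label{f3}
\E F_3^5\le\exp\big(Cc_0\vartheta\delta(1+\tau^2)b\big).
\end{equation}
By (\ref{sizes}), $\tr H'\le\|T_y\|^2\tr W^TW\le\kappa^2\delta^2\vartheta\beta b$. This proves (\ref{f3}) when $\delta\beta\le c_0$.

Suppose now that $\vartheta\le c_0$, so that $\delta^2\ge\frac12$. Lemma \ref{transport}, applied to $M_y$ with $s=5$, gives $\int\varphi(z+5H'z-h)\det(I+5H')\,dz\le1$. In other words,
$$\E\Big[\det(I+5H')\exp\big(-5g^TH'z-\tfrac{25}2\|H'z\|^2\big)\Big]\le1.$$
As $H'z=T_y^TW^TWu\ge0$ and $h\ge0$, we have $g^TH'z\le z^TH'z=\|Wu\|^2$. Put $U=\tr(H'^2)+\|H'z\|^2$. The inequality $\log(1+x)\ge x-x^2/2$ for $x\ge0$ now yields $\E[F_3^{10}e^{-25U/2}]\le1$. By the Cauchy--Schwarz inequality, $\E F_3^5\le(\E e^{25U/2})^{1/2}$. From (\ref{sizes}) and (\ref{ubounds}),
$$U\le C\vartheta^2\big(b+\|BM^{-1}z_+\|^2\big).$$
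So (\ref{aux}) with $V=BM^{-1}$ gives $\E F_3^5\le\exp(C\vartheta^2(1+\tau^2)b)$, which implies (\ref{f3}).

\smallskip
{\it The factor $F_4$.} We always have $F_4\le1$. We claim that
\begin{equation}\label{f4}
\E F_4^5\le e^{-c\vartheta\delta b}\qquad\text{for }\tau\le1.
\end{equation}
Let $V=BM^{-1}$, $\tilde w=(-z-Vz_+)_+$ and $X=\tilde w^TBz_+$. By (\ref{ubounds}), $w=M_yu-z\ge-Vz_+-z$. Hence $w\ge\tilde w$ and $w^TBu\ge\delta X/\kappa$.

For $i\ne j$, consider the three independent events
$$z_i\le-6\kappa^2-1,\qquad1\le z_j\le2,\qquad\sum_{l\ne i,j}v_{il}(z_l)_+\le4\kappa^2.$$
Each has probability at least $c$; for the third, use Markov's inequality. On their intersection, $\tilde w_i(z_j)_+\ge1$. Therefore $\E X\ge cb$.

The map $z\mapsto\tilde w$ is $(1+\kappa^2)$-Lipschitz and $0\le\tilde w\le|z|$. So $\|\nabla X\|\le C\|(B+B^T)|z|\|$. Theorem \ref{gauss}$(b)$ and (\ref{aux}) give $\E e^{-sX}\le e^{-csb+Cs^2b}$ for $0\le s\le c$. Since $\E e^{-sX}$ is nonincreasing in $s$, we get $\E e^{-sX}\le e^{-csb}$ for all $0\le s\le3$, with a smaller $c$. The choice $s=5a\delta/\kappa$ proves (\ref{f4}).

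\smallskip
{\it The factor $F_5$.} We have $\E e^{-5\tau(\xi+\tau)_+/2}\le e^{-c\tau(1+\tau)}$. For $\tau$ in a bounded interval, this follows from $(\xi+\tau)_+\ge\xi_+$. For large $\tau$, the expectation is at most $e^{-\tau^2}+\PP(\xi<-\tau/2)$. As $2a\le1$, Jensen's inequality and independence give
\begin{equation}\label{f5}
\E F_5^5\le e^{-c\vartheta n\tau(1+\tau)}.
\end{equation}

Now choose $c_0$ so small that the exponent in (\ref{f3}) is at most half the modulus of the exponent in (\ref{f4}) when $\tau\le1$, and of that in (\ref{f5}) when $\tau\ge1$. The latter is possible because $b\le\kappa n$. In both cases,
$$\E F_3^5\ \E F_4^5\ \E F_5^5\le e^{-c\vartheta(\delta b+n\tau)}.$$
H\"older's inequality completes the proof.
\end{proof}

Here is the second main result.

\begin{thm}\label{above}
For every $\kappa\ge1$ there is an $\epsilon_0>0$ such that the following holds. Let $M$ be an invertible $M$-matrix of order $n\ge2$ with $\nn{M}\,\nn{M^{-1}}\le\kappa$. Let $\epsilon>0$ and $\sigma=(1+\epsilon)\sigma_c$. Suppose that at least one of these conditions is satisfied:\\
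$(a)$ $\beta\le\epsilon_0$.\\
$(b)$ $\epsilon\le\epsilon_0$.\\
$(c)$ $\epsilon\ge1/\epsilon_0$.\\
Then, with positive constants $C,c$ depending only on $\kappa$ and $\epsilon$,
$$\PP\big(\mathrm{LCP}(M+\sigma G,-\one)\text{ has a solution}\big)\le Cn^{-1/4}e^{-cb}.$$
In particular, this bounds the probability that $M+\sigma G$ is a $Q$-matrix.
\end{thm}
\begin{proof}
Here $c$ and $C$ depend on $\kappa$ and $\epsilon$, while $c_0,c_1,c_2,c_3$ depend only on $\kappa$. We have $r=\mu/(1+\epsilon)$ and $\sqrt n/(4\kappa)\le\mu\le\sqrt n$. By enlarging $C$, we may assume that $n$ is large. Then $f^2\ge r^2/2$ on $\sh$.

Put $p=\one/\sqrt n$, so that $tp=\tau\one$ with $\tau=t/\sqrt n$. Let $\mathcal J(y)=\int_0^\infty\mathcal I(y,tp)\,dt$. Zero does not solve LCP$(A,-p)$. So, by Lemma \ref{shell}, it suffices to prove that
\begin{equation}\label{goal}
\sum_{y\in\mathcal Y}(1+y)\mathcal J(y)\le Cn^{-1/2}e^{-cb}.
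\end{equation}
As $b\le\kappa n$, any contribution of size $Ce^{-cn}$ is admissible.

We have $\dist(g+tp,\sh)\ge f(g+tp)-r-1$, and by convexity $\E f(g+tp)\ge f(tp)\ge t/\kappa$. Lemma \ref{master} therefore gives
\begin{equation}\label{crude}
\int_0^\infty\mathcal I^*(s,tp)\,dt\le C\sqrt n\,\exp\big(s(\epsilon n+3\sqrt n)\big).
\end{equation}

{\it Large values of $y$.} Choose $Y=Y(\kappa,\epsilon)\ge1$ such that $n\log(1+y)\le yr^2/4$ for $y\ge Y$. For such $y$, we have $\omega_y\le e^{-yr^2/8}$ on $\sh$. By (\ref{crude}) with $s=0$, these terms contribute at most $Ce^{-cn}$ to (\ref{goal}).

\smallskip
Call $y$ {\it good} if $\min\{\vartheta,\delta\beta\}\le c_0$, with $c_0$ from Lemma \ref{compare}.

\smallskip
{\it Good values $y\le Y$.} From the definitions, $u_y(z)=u\big(z-(M_y-M)u_y(z)\big)$. So $\|u(z)\|\le(1+2\kappa y)\|u_y(z)\|$ by (\ref{sizes}), and
$$\mu\le\mu_0(\tau)\le(1+2\kappa y)\mu_y(\tau).$$
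If $y\le\epsilon/(4\kappa)$, this and (\ref{ubounds}) show that $\mu_y(\tau)-r\ge c\mu_y(\tau)\ge c(\sqrt n+t)$. By Lemma \ref{compare}, these terms contribute at most $Ce^{-cn}$.

For the good values in $[\epsilon/(4\kappa),Y]$, the same lemma gives
$$\mathcal I(y,tp)\le C\exp\Big(-cb-ct\sqrt n-\tfrac1{20}(\mu_y(\tau)-r)^2\Big).$$
If $y<y'\le Y$, a comparison of entries shows that $M_{y'}\ge(1+c(y'-y))M_y$. By Lemma \ref{basic}$(c)$, $u_y\ge(1+c(y'-y))u_{y'}$. Together with (\ref{ubounds}), this yields
$$\mu_y(\tau)-\mu_{y'}(\tau)\ge c(y'-y)\sqrt n.$$
The values of $\mu_y(\tau)$ at distinct points of $\mathcal Y\cap[0,Y]$ are thus at least $c$ apart. So the sum of $e^{-(\mu_y(\tau)-r)^2/20}$ over these points is at most $C$, for every $\tau$. Integrating in $t$, we get a contribution of at most $Cn^{-1/2}e^{-cb}$.

\smallskip
{\it The remaining values.} Take $\epsilon_0\le c_0$. Under $(a)$, every $y$ is good and we are done. In general, a value that is not good lies in $[c_0,y_*]$, where $y_*=(\kappa/c_0)^2$, and $y_*$ itself is good. This interval contains $O(\sqrt n)$ points of $\mathcal Y$. So it is enough to show that $\mathcal J(y)\le Ce^{-cn}$ on it.

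Assume $(b)$. Since $\epsilon\le1$, we have $f^2\ge c_1n$ on $\sh$. At a point of $\sh$ where $\tr H\le f^2/2$, one has $\omega_y\le e^{-yf^2/4}$. At any other point of $\sh$, at least $c_1n/4$ eigenvalues of $H$ are at least $c_1/4$. The ratio $\sqrt{1+x}/(1+x/2)$ is bounded away from $1$ for $x\ge c_0c_1/4$. In both cases, therefore,
$$\omega_y\le e^{-c_2n}\Big(1+e^{-yf^2/2}\det\big(I+\tfrac y2H\big)\Big).$$
By (\ref{crude}), $\mathcal J(y)\le C\sqrt n\exp\big(-c_2n+\frac12y_*(\epsilon n+3\sqrt n)\big)$. This is at most $Ce^{-cn}$ if $\epsilon_0\le c_2/y_*$.

Assume $(c)$, so that $r\le\epsilon_0\sqrt n$. For $y\le y_*$ we have $\omega_y\le e^{y_*(r+1)^2/2}\omega_{y_*}$ on $\sh$. By (\ref{ubounds}), $\mu_{y_*}(\tau)\ge2c_3(\sqrt n+t)$. If $\epsilon_0\le c_3$, Lemma \ref{compare} at $y_*$ gives
$$\mathcal I(y,tp)\le C\exp\Big(y_*\epsilon_0^2n-\tfrac1{20}c_3^2(\sqrt n+t)^2\Big).$$
Hence $\mathcal J(y)\le Ce^{-cn}$ if also $y_*\epsilon_0^2\le c_3^2/40$. All the requirements on $\epsilon_0$ involve only $\kappa$. This proves (\ref{goal}).
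\end{proof}

Together, the two theorems give an asymptotic converse of Theorem \ref{karthm}.

\begin{cor}\label{converse}
For each $n$, let $M^{(n)}$ be an invertible $M$-matrix of order $n$ with $\nn{M^{(n)}}\,\nn{(M^{(n)})^{-1}}\le\kappa$. Fix $s>0$ and let $A_n=M^{(n)}+s\,\sigma_c(M^{(n)})\,G$. With probability tending to one, the following hold:\\
$(a)$ If $s<1$, then $A_n$ is Karamardian with test vector $\one$.\\
$(b)$ If $1<s\le1+\epsilon_0$ or $s\ge1+1/\epsilon_0$, then $A_n$ is not a $Q$-matrix.\\
$(c)$ If $\beta(M^{(n)})\le\epsilon_0$ for all large $n$ and $s\ne1$, then
\begin{center}
$A_n$ is a $Q$-matrix $\iff$ $A_n$ is Karamardian $\iff$ $s<1$.
\end{center}
\end{cor}
\begin{proof}
For $s<1$, apply Theorem \ref{below}, in which $\lambda\ge(1-s)\sqrt n/(4\kappa)$ by (\ref{ubounds}). For $s>1$, apply Theorem \ref{above} and Theorem \ref{karthm}.
\end{proof}

\subsection{Examples and the Singular Case}\label{singular}

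\begin{ex}
Let $M=I-aP$, where $P$ is doubly stochastic and $0\le a<1$ is fixed. Then LCP$(M,q)$ is a discounted optimal stopping problem. One may take $\kappa=(1+a)/(1-a)$, so items $(a)$ and $(b)$ of Corollary \ref{converse} apply. Item $(c)$ applies as well when $P$ describes the simple random walk on a regular graph whose degree exceeds a constant depending on $a$. If $a>0$ and $P$ has zero diagonal, then $b=an/(1-a)$, and the bound in Theorem \ref{above} is exponentially small in $n$.
\end{ex}

\begin{ex}
Let $M=I-\frac an\one\one^T$ with $0\le a<1$. Then $u(z)=(z+\tau\one)_+$, where $\tau=\frac an\sum_i(z_i+\tau)_+$. The right hand side is a contraction in $\tau$. For $z=g$, the law of large numbers shows that $\tau$ tends to the unique root $\tau_a$ of $\tau_a=a\,\E(\xi+\tau_a)_+$. With Theorem \ref{gauss}$(a)$, this gives
$$\sigma_c\sqrt n\ \longrightarrow\ \big(\E(\xi+\tau_a)_+^2\big)^{-1/2}.$$
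The limit is $\sqrt2$ for $a=0$, in agreement with \cite{bunin}, and it is about $1.146$ for $a=\frac12$. Here $\beta\to0$, so Corollary \ref{converse}$(c)$ applies. Note that with high probability $A$ is not positive semidefinite once $\sigma\sqrt n$ is a constant above $1/\sqrt2$.
\end{ex}

Finally, we turn to singular matrices. Let $K=\R^n_+\cap R(A)$, where $R(A)$ is the range of $A$, and let $K^*$ be the dual cone. The problem LCP$(A,K,q)$ asks for $x\in K$ with $Ax+q\in K^*$ and $x^T(Ax+q)=0$. In \cite{ssw}, $A$ is called Karamardian if $K\ne\{0\}$ and this problem has only the zero solution for $q=0$ and for some $q$ in the interior of $K^*$.

A matrix $M$ is {\it range monotone} if $x\in R(M)$ and $Mx\ge0$ imply $x\ge0$. A range monotone $Z$-matrix is a possibly singular $M$-matrix whose range and null space are complementary \cite{berpl}. The natural perturbations of such a matrix are those that preserve its range.

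\begin{cor}
Let $M$ be a range monotone $Z$-matrix with $K=\R^n_+\cap R(M)\ne\{0\}$. Let $J$ be the union of the supports of the vectors in $K$, and let $\Pi$ be the orthogonal projection on $R(M)$. Then $M_{JJ}$ is an invertible $M$-matrix. With all the parameters computed from $M_{JJ}$, the following hold for $A=M+\sigma\Pi G$:\\
$(a)$ If $\sigma<\sigma_c$, then $A$ is Karamardian with at least the probability given in Theorem \ref{below}.\\
$(b)$ If $M_{JJ}$ and $\sigma$ satisfy the hypotheses of Theorem \ref{above}, then LCP$(A,K,-\one)$ is solvable with at most the probability given there.
\end{cor}
\begin{proof}
The nonzero eigenvalues of $M$ have positive real parts. So the nonnegative matrices $e^{-tM}$ converge, as $t\to\infty$, to a nonnegative projection with null space $R(M)$. It follows that $J$ indexes the zero columns of this projection, and that $K$ consists of all nonnegative vectors supported on $J$.

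Each $e^{-tM}$ preserves $K$, so $M$ preserves the span of $K$. It is injective there, because this span lies in $R(M)$. Hence the $M$-matrix $M_{JJ}$ is invertible.

Almost surely $R(A)=R(M)$. Since $\Pi$ is symmetric and fixes $K$, we have $A_{JJ}=M_{JJ}+\sigma G_{JJ}$. Lastly, $K^*=\{q:q_J\ge0\}$, so that LCP$(A,K,q)$ is the problem LCP$(A_{JJ},q_J)$. Now apply the two theorems.
\end{proof}

\section{Concluding Remarks}
The expected length of the solution of one unperturbed random problem gives a noise tolerance for the Karamardian property of any invertible $M$-matrix. For well conditioned $M$-matrices this tolerance is asymptotically exact, and the $Q$-property fails just beyond it. No other sufficient condition for the $Q$-property can therefore extend the interval of Theorem \ref{below} by a fixed proportion for these matrices. The role of $\mu$ resembles that of the statistical dimension of a cone in random convex programs \cite{almt}.

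Two points are left open. First, when $\beta>\epsilon_0$, we have not shown that the $Q$-property stays absent for $\epsilon_0<\epsilon<1/\epsilon_0$. In that range we know only that the expected degree tends to zero (Proposition \ref{degree}). Second, the proofs use the normal distribution throughout, and we do not know whether the same level governs other kinds of independent noise.

\begin{thebibliography}{99}
\bibitem{ac} M. Aganagi\'c and R.W. Cottle, {\it A note on $Q$-matrices}, Math. Programming 16 (1979), 374--377.
\bibitem{aps} G. Akemann, M.J. Phillips and H.-J. Sommers, {\it Characteristic polynomials in real Ginibre ensembles}, arXiv:0810.1458.
\bibitem{almt} D. Amelunxen, M. Lotz, M.B. McCoy and J.A. Tropp, {\it Living on the edge: phase transitions in convex programs with random data}, Inf. Inference 3 (2014), 224--294.
\bibitem{aw} J.-M. Aza\"{\i}s and M. Wschebor, {\it Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
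\bibitem{berpl} A. Berman and R.J. Plemmons, {\it Nonnegative Matrices in the Mathematical Sciences}, SIAM, 1994.
\bibitem{bg} S.G. Bobkov and F. G\"otze, {\it Exponential integrability and transportation cost related to logarithmic Sobolev inequalities}, J. Funct. Anal. 163 (1999), 1--28.
\bibitem{bunin} G. Bunin, {\it Ecological communities with Lotka--Volterra dynamics}, Phys. Rev. E 95 (2017), 042414.
\bibitem{cen} M. Clenet, H. El Ferchichi and J. Najim, {\it Equilibrium in a large Lotka--Volterra system with pairwise correlated interactions}, Stochastic Process. Appl. 153 (2022), 423--444.
\bibitem{cps} R.W. Cottle, J.-S. Pang and R.E. Stone, {\it The Linear Complementarity Problem}, SIAM, 2009.
\bibitem{fk} Y.V. Fyodorov and B.A. Khoruzhenko, {\it Nonlinear analogue of the May--Wigner instability transition}, Proc. Natl. Acad. Sci. USA 113 (2016), 6827--6832.
\bibitem{ghn} M.-Y. Gueddari, W. Hachem and J. Najim, {\it Elliptic approximate message passing and an application to theoretical ecology}, arXiv:2402.08271.
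\bibitem{kar} S. Karamardian, {\it The complementarity problem}, Math. Programming 2 (1972), 107--129.
\bibitem{pisier} G. Pisier, {\it Probabilistic methods in the geometry of Banach spaces}, Lecture Notes in Math. 1206, Springer, 1986, 167--241.
\bibitem{pgs} S. Pratihar, M.S. Gowda and K.C. Sivakumar, {\it Linear complementarity properties of some classes of banded matrices}, arXiv:2603.10322.
\bibitem{ros} V. Ros, F. Roy, G. Biroli and G. Bunin, {\it Quenched complexity of equilibria for asymmetric generalized Lotka--Volterra equations}, arXiv:2304.05284.
\bibitem{ssw} K.C. Sivakumar, P. Sushmitha and M. Wendler, {\it Karamardian matrices: an analogue of $Q$-matrices}, arXiv:2005.08171.
\bibitem{tal} M. Talagrand, {\it Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal. 6 (1996), 587--600.
\end{thebibliography}

\end{document}
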